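# THE DIMENSION OF THE COLLISION SET FOR SECOND- AND THIRD-ORDER GEOMETRIC INVARIANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The power spectrum and the bispectrum assign identical values to some noncongruent point clouds. How large is the set on which this happens? It was known to have measure zero and to contain several small families. We determine its dimension as a function of the number $N$ of neighbors. Among the $3N-3$ shape parameters, second-order collisions occupy exactly $2N-1$ dimensions for every $N\ge4$. Reflection-even third-order collisions occupy $N+O(1)$ dimensions, and at least $N$ for every $N\ge6$. Passing from second to third order therefore asymptotically doubles the codimension, whereas orders four through seven add only a constant. These dimensions decide which losses have an irreducible error. Second-order models can approximate every smooth invariant target with $s$ derivatives in $L^p$ if and only if $sp\le N-2$, and the third-order threshold is $sp=2N-O(1)$. We also show that a random cloud has a distant third-order partner at tolerance $\varepsilon$ with probability $O(\varepsilon^{(N-3)/2})$. No proof uses computer enumeration.

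## 1 INTRODUCTION

Many interatomic potentials describe a local environment by a low-order correlation of its neighbor density, such as the SOAP power spectrum or the bispectrum (Bartók et al., 2013; Thompson et al., 2015; Drautz, 2019). Both descriptors are incomplete (Pozdnyakov et al., 2020), and collisions persist through order seven (Domina & Ceriotti, 2026). A collision rules out uniform approximation of all targets. Whether it limits an averaged loss, or is likely to appear in data, depends on the size of the whole collision set.

Little is known about that size. Anonymous (2027) proves that third-order collisions first occur at six neighbors, where they have measure zero. That paper computes codimension eleven for one branch, and leaves open both the global dimension and the prevalence of near collisions. Domina & Ceriotti (2026) tabulate the dimensions of families with four, six, and seven neighbors. Examples bound the dimension only from below. An upper bound must control every coincidence among inner products, including those not caused by a symmetry.

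We prove such bounds for all $N$. Our contributions are:

1. The second-order collision set has codimension exactly $N-2$.
2. The third-order collision set has codimension $2N-O(1)$. At six neighbors its codimension is at most nine, so the known branch is not the largest.
3. These codimensions are the thresholds for approximation in Sobolev norms.
4. The probability of a near collision is bounded by a power of the tolerance whose exponent grows linearly with $N$.

All statements concern one environment and correlations with unlimited radial and angular resolution.

## 2 REPRESENTATION AND DIMENSION PROBLEM

A cloud $X$ consists of $N$ distinct nonzero vectors in $\mathbb R^3$. Congruence means equivalence under $O(3)\times S_N$. The order-$\nu$ correlation is

$$C_\nu(X)=\int_{O(3)}\Big(\sum_i\delta_{gx_i}\Big)^{\otimes\nu}dg .$$

Gram matrices classify $O(3)$-orbits of tuples. Hence $C_\nu(X)$ carries the same information as the *$\nu$-deck*, the multiset of Gram matrices of ordered $\nu$-tuples of $X$, with repetition allowed. A *collision* is a noncongruent pair with equal decks.

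Let $\Sigma_\nu(N)\subset\mathbb R^{3N}$ be the set of clouds occurring in an order-$\nu$ collision. These sets decrease with $\nu$. Write $d_\nu(N)$ for the dimension of the corresponding set of Gram matrices. The codimension of $\Sigma_\nu(N)$ is

$$c_\nu(N)=3N-3-d_\nu(N).$$

All these sets are semialgebraic over $\mathbb Q$. Thus $d_\nu(N)$ is the largest transcendence degree over $\mathbb Q$ of the Gram entries of a cloud in $\Sigma_\nu(N)$ (Bochnak et al., 1998).

**Shells.** Colliding clouds have the same radii. Project their points to the unit sphere and record each radius as a color. This gives a *colored configuration* $X=(X_1,\dots,X_k)$, whose color classes we call *shells*. Points of different colors may share a position. Decks record colors, and congruences preserve them.

Let $t(X)$ be the transcendence degree of the inner products of these unit vectors. The original Gram entries have transcendence degree at most

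$$k+t(X).\tag{1}$$

Equality of decks survives the deletion of colors, and at order at least two it gives $t(X)=t(Y)$. Lines always pass through the origin, and points on one line are called *parallel*.

**Lemma 1 (Trivial cases).** *A configuration in a second-order collision is not collinear and has a shell with at least two points.*

*Proof.* If all shells are singletons, the deck labels every Gram entry. If $X$ is collinear, so is its partner. Orient the line, and let $o_i$ be the signed count of points of color $i$. Summing inner products between colors $i$ and $j$ gives $o_io_j$, so $(o_i)$ is known up to one global sign. Together with the shell sizes, this determines $X$. □

## 3 SHARP COLLISION DIMENSIONS

**Theorem 1 (Collision dimensions).** *For every $N\ge4$,*

$$d_2(N)=2N-1 .$$

*There is an absolute constant $\Lambda$ such that, for every $N\ge6$,*

$$N\le d_3(N)\le N+\Lambda .$$

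*For $4\le\nu\le7$, also $d_\nu(N)=N+O(1)$ as $N\to\infty$.*

**A second-order family.** We extend the four-neighbor construction of Pozdnyakov et al. (2020). Take $N-3$ points $p_i=(a_i,0,b_i)$, one point $q=(0,c,d)$, and the pair

$$R=\{(u,v,w),\,(-u,-v,w)\}.\tag{2}$$

The partner replaces $v$ by $-v$. This change of $R$ is realized by the coordinate reflection fixing all $p_i$, and also by the one fixing $q$. The two-decks therefore agree.

Generically the radii identify $p_1$, $q$, and $R$. The invariant

$$\sum_{r\in R}(p_1\cdot r)(q\cdot r)=2a_1cuv+2b_1dw^2$$

then separates the clouds. The sum of $R$ and the point $p_1$ recover the coordinate axes, so all $2N-1$ parameters are effective.

**A third-order family.** Take the four parts

$$\begin{aligned}P_1&=\{(a_i,0,0):i\le N-5\},&P_2&=\{(0,b,0)\},\\P_3&=\{\pm(c,0,d)\},&P_4&=\{\pm(0,e,f)\}.\end{aligned}\tag{3}$$

The partner replaces $f$ by $-f$. After deletion of $P_1$, $P_2$, $P_3$, or $P_4$, the clouds are congruent part by part, under

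$$\operatorname{diag}(-1,1,-1),\qquad\operatorname{diag}(1,-1,1),\qquad\operatorname{diag}(1,1,-1),\qquad I,$$

respectively. Every triple misses a part. Grouping triples by the parts they meet shows that the three-decks agree.

Generically the radii identify the parts. For $x=(a_1,0,0)$ and $y=(0,b,0)$, the invariant

$$\sum_{u\in P_3,\,v\in P_4}(x\cdot u)(u\cdot v)(v\cdot y)=4a_1bcdef$$

changes sign. The points $x,y$ recover the axes, so all $N$ parameters are effective.

**Upper bounds.** The next four statements concern colored configurations. They are proved in Supplementary Sections S1–S3.

**Proposition 1 (Second order).** *A second-order collision with $N$ points and $k$ shells has $t(X)\le2N-1-k$.*

**Lemma 2 (A core with few shells).** *Every collision of order at least two restricts to a collision on at most 50 colors.*

**Proposition 2 (Adding a shell).** *Let $(X_0,Y_0)$ be a third-order collision in which $X_0$ meets at least three lines. Suppose that adding shells $Z,Z'$ of one new color preserves equality of three-decks. Then*

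$$t(X_0\cup Z)\le t(X_0)+|Z|-1 .$$

**Proposition 3 (Angular bound).** *Every third-order collision with $N$ points has $t(X)\le N+\Lambda_0$, where $\Lambda_0$ is an absolute constant.*

*Proof of Theorem 1.* Families (2) and (3) give the lower bounds at orders two and three. Proposition 1 and (1) give $d_2(N)\le2N-1$.

Consider a third-order collision. If $X$ lies on two lines, then $k+t(X)\le N+1$. Otherwise Lemma 2, with one further color if necessary, gives a subcollision on at most 51 colors that meets three lines. Apply Proposition 3 to it, and restore the other shells one at a time using Proposition 2. This yields

$$t(X)\le N+\Lambda_0-(k-51).$$

By (1), $d_3(N)\le N+\Lambda_0+51$. The same bound holds at all higher orders.

Finally, Domina & Ceriotti (2026) give two noncongruent 9912-point subsets of a circle about the origin with equal decks through order seven. Add the same $N-9912$ points on the axis of the circle to both, at radii different from that of the circle. Congruent tuples in the plane are related by an isometry fixing this axis, so the decks remain equal. Hence $d_7(N)\ge N-9912$. □

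**Why third order is nontrivial.** Proposition 3 is false at second order. Choose points on one sphere in pairs with opposite heights and arbitrary azimuths, and add either the north or the south pole. The two-decks agree, and there are $3N/2-O(1)$ angular parameters. Nor does Lemma 2 reduce the problem to finitely many cases, since a single shell can contain every point.

**Geometric intuition: the cost of revealing a point.** Reveal the unit vectors in random order, and charge each one for the parameters it adds. A point on a known circle costs at most one. So does a point with a symmetry partner, on average, because the partner comes first half the time. Equality of three-decks forces each costlier point to satisfy many inner-product identities. If these involve unrelated points, they determine it too early. If they concentrate, they supply a circle or a partner, and the total excess cost is bounded.

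## 4 CONSEQUENCES FOR LEARNING

Let $\Omega\subset\mathbb R^{3N}$ consist of the clouds with $\eta<|x_i|<1$ and $|x_i-x_j|>\eta$. We take $\eta>0$ small enough that $\Omega$ contains generic members of (2) and, when $N\ge6$, of (3).

An *order-$\nu$ model* is a smooth invariant function $\widehat V$ on $\mathbb R^{3N}$ that factors as $f\circ C_\nu$ on $\overline\Omega$. By compactness, $f$ is continuous on the descriptor image. Call order $\nu$ *$(s,p)$-universal* if such models approximate every smooth invariant target in $W^{s,p}(\Omega)$. The case $(s,p)=(1,2)$ is the usual mean-square loss on energies and forces.

We use a standard tube estimate: the $r$-neighborhood of a bounded semialgebraic set of codimension at least $c$ has volume $O(r^c)$ as $r\to0$ (Wongkew, 1993).

**Theorem 2 (Sobolev threshold).** *Let $s\ge0$ be an integer and $1<p<\infty$.*

1. *For $N\ge4$, order two is $(s,p)$-universal if and only if $sp\le N-2$.*
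2. *For $N\ge6$, order three is $(s,p)$-universal if $sp\le\max\{N-2,\,2N-3-\Lambda\}$, and is not if $sp>2N-3$.*

*Proof.* Suppose $sp\le c=c_\nu(N)$, and let $E$ be the closure of $\Sigma_\nu(N)\cap\overline\Omega$. We use the logarithmic cutoff from capacity theory (Adams & Hedberg, 1996).

Let $\rho$ be a regularized distance to $E$. It is smooth off $E$, is comparable to the distance, and satisfies $|D^j\rho|\lesssim\rho^{1-j}$ (Stein, 1970). Averaging makes it invariant. Choose a smooth $\phi$ equal to zero on $(-\infty,1]$ and one on $[2,\infty)$. For small $r$, put

$$\chi_r=\phi(\log\rho/\log r),$$

with $\chi_r=1$ on $E$.

For a target $V$, the function $(1-\chi_r)V$ is smooth, invariant, and zero on $E$. It is a model, since two clouds in $\overline\Omega$ with equal decks are either congruent or both in $E$.

For $j\ge1$, the derivative $D^j\chi_r$ is supported on $r^2\le\rho\le r$ and is $O(\rho^{-j}/|\log r|)$. Apply the tube estimate to the $O(|\log r|)$ dyadic layers of this region. Since $sp\le c$,

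$$\|\chi_rV\|^p_{W^{s,p}}\lesssim r^c+|\log r|^{1-p}\longrightarrow0 .$$

Theorem 1 and $c_3\ge c_2$ now give the positive assertions.

For the negative assertions, let $\theta$ collect the parameters of (2) or (3) together with a rotation. Near a generic $\theta_0$, the partners $X(\theta)$ and $Y(\theta)$ parametrize submanifolds of $\Omega$, of codimension $N-2$ or $2N-3$ respectively. When $sp$ exceeds the codimension, restriction to a compact piece of such a submanifold is bounded from $W^{s,p}$ to $L^p$ (Adams & Fournier, 2003). For a bump function $\psi$ at $\theta_0$, the functional

$$\ell(V)=\int\psi(\theta)\,[V(X(\theta))-V(Y(\theta))]\,d\theta$$

is therefore bounded. It vanishes on every model.

Choose an invariant polynomial $V$ separating $X(\theta_0)$ from $Y(\theta_0)$, and take $\psi$ narrow enough that $\ell(V)\ne0$. Every model then has error at least $|\ell(V)|/\|\ell\|>0$. □

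Collisions thus impose no floor on mean-square energy and force errors, for any bounded data density on $\Omega$. Second order with four neighbors, the setting of carbon-centered methane, is exactly critical. There some targets have a force-error floor in $L^p$ for every $p>2$. For second-order fitting of energies, forces, and Hessians in mean square, a floor occurs at four and five neighbors and disappears from six onward.

## 5 PREVALENCE OF NEAR COLLISIONS

Theorem 1 and the tube estimate control how often a cloud lies close to an exact collision. The two explicit families give the lower bounds.

**Corollary 1 (Distance to a collision).** *Let $X$ have a density on $\Omega$ that is bounded above and away from zero. For fixed $N\ge4$, as $\varepsilon\to0$,*

$$\Pr[\operatorname{dist}(X,\Sigma_2)\le\varepsilon]=\Theta(\varepsilon^{N-2}).$$

*For fixed $N\ge6$,*

$$\varepsilon^{2N-3}\lesssim\Pr[\operatorname{dist}(X,\Sigma_3)\le\varepsilon]\lesssim\varepsilon^{2N-3-\Lambda}.$$

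Nearly equal descriptors need not place a cloud comparably close to an exact collision, so descriptor tolerance requires a separate argument. Say that $X$ has an *$(\varepsilon,\delta)$-partner* if some $N$-point cloud $Y$ satisfies two conditions:

- The three-decks can be matched with error at most $\varepsilon$ in every entry.
- No congruent copy of $Y$ has $|x_i-y_i|<\delta$ for all $i$.

**Proposition 4 (Finite tolerance).** *Let $N\ge4$, $0<\delta\le\eta/2$, and $0<\varepsilon\le1$. If $X$ has density at most $\kappa^N$ on $\Omega$, then*

$$\Pr[X\text{ has an }(\varepsilon,\delta)\text{-partner}]\le\left(\frac{\Lambda_1\kappa N^{3/2}}{\eta\delta}\right)^{N}\varepsilon^{(N-3)/2},$$

*where $\Lambda_1$ is an absolute constant.*

The proof is in S4. The partner may be any cloud, whereas a data scan examines only partners that were also sampled.

## 6 RELATION TO EARLIER RECONSTRUCTION WORK

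Generic configurations are determined by their unlabelled distances (Boutin & Kemper, 2004; Gortler et al., 2019), and generic signals by their bispectra (Kakarala, 2012). Such theorems exclude an exceptional set without measuring it. Theorem 1 measures this set for the two standard atomistic descriptors. The use of algebraic independence in S1 follows that literature. Complete architectures, such as that of Dym et al. (2026), instead remove the exceptional set by retaining more information.

Two further ideas are borrowed. Lemma 2 is a Helly property for cosets, of the kind used for separating invariants by Domokos (2007). Averaging a chain rule over random orders, as in S3, is the device in Radhakrishnan's (1997) entropy proof of Bregman's theorem. Here it is applied to transcendence degree.

The upper bounds in Theorem 1 also hold with chemical species. A color is then a pair consisting of a radius and a species, and (1) remains valid.

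## 7 LIMITATIONS AND CONCLUSION

The second-order dimension is exact. The third-order dimension is determined only up to an additive constant, and our proof makes that constant large. We conjecture that $d_3(N)=N$ for all sufficiently large $N$. At ordinary coordination numbers, the useful bounds are $N-2\le c_3(N)\le2N-3$. The statement for orders four through seven is also asymptotic, and we do not claim that the exponent in Proposition 4 is optimal.

Theorem 2 concerns the information in the descriptor. It requires the composite $f\circ C_\nu$ to be smooth, but gives no rate for a finite basis or a particular readout.

Within these limits, each additional neighbor imposes one further condition on a second-order collision and, asymptotically, two on a third-order collision. This count governs both how often collisions are approached and how many derivatives can be fitted despite them.

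---

# Supplementary Material

## S1 The second-order bound

### S1.1 Coordinates

Let $X_0$ be a noncollinear subconfiguration. Rotate so that one of its points is on the first axis and a nonparallel one is in the first coordinate plane. The coordinates of $X_0$ are then algebraic over its inner products. If $Y_0$ has the same two-deck, place it in the same way. Let $K$ be the field generated by these coordinates. For an added shell $Z$,

$$t(X_0\cup Z)=t(X_0)+\operatorname{trdeg}(Z/K).\tag{S1}$$

Call $Z$ *generic over $K$* if the last term equals $2|Z|$. We use two elementary facts:

- An orthogonal map taking two independent vectors of $K^3$ into $K^3$ has entries in $K$, since it maps their cross product to plus or minus the cross product of their images.
- A generic shell is preserved by no nonidentity element of $O(3,K)$.

For noncollinear $X$, define

$$\operatorname{def}(X)=2N-3-t(X)\ge0 .$$

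By (S1), adding a shell never lowers this quantity, and adding a nongeneric shell raises it.

### S1.2 A generic shell resolves a collision

**Lemma S1.** *Let $(X_0,Y_0)$ be a second-order collision in which each side meets at least three lines. If adding shells $Z,Z'$ preserves equality of two-decks, then $Z$ is not generic over $K$.*

*Proof.* Suppose $Z$ is generic. By (S1), so is $Z'$. The decks give a bijection $Z\times X_0\to Z'\times Y_0$ that preserves inner products and the color of the second point.

Fix $z'\in Z'$. Its inner products with three pairwise nonparallel points of $Y_0$ are algebraically dependent over $K$, while any two of them are independent. The fields $K(z)$ for $z\in Z$ are mutually independent. Hence the three matched pairs involve the same $z$.

Since $Y_0$ meets three lines, overlapping triples show that one $z$ serves all pairs containing $z'$. We obtain a color-preserving bijection $p\mapsto p'$ from $X_0$ to $Y_0$ with

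$$z\cdot p=z'\cdot p' .$$

Neither $z$ nor $z'$ is orthogonal to a nonzero vector of $K^3$. The points $p$ and $p'$ therefore satisfy the same $K$-linear relations. Thus $p'=Lp$ for an isomorphism $L$ between their spans, defined over $K$.

If the spans are planes, the quadratic form $|Lp|^2-|p|^2$ vanishes on three lines and so is zero. If they equal $\mathbb R^3$, then $z=L^Tz'$. In that case $L^T$ preserves the length of a generic unit vector, and hence of every unit vector. In both cases $L$ is an isometry, contradicting noncongruence. □

### S1.3 Proof of Proposition 1

We must show $\operatorname{def}(X)\ge k-2$. This is immediate for $k\le2$. We use induction for $k\ge3$.

**Case 1: deleting some color leaves a collision $(X_0,Y_0)$.** If both sides meet three lines, induction and Lemma S1 give

$$\operatorname{def}(X)\ge(k-3)+1 .$$

Otherwise $t(X_0)\le1$. Lemma 1 gives $|X_0|\ge k$, so $\operatorname{def}(X)\ge\operatorname{def}(X_0)\ge2k-4\ge k-2$.

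**Case 2: deleting any color leaves congruent configurations.** Choose $g_i\in O(3)$ with $g_iX_l=Y_l$ for all $l\ne i$. For $i\ne j$, the map $g_j^{-1}g_i$ preserves every shell other than $X_i$ and $X_j$. It is not the identity, since otherwise $g_iX=Y$. By Lemma 1, we may assume $|X_1|\ge2$. We choose $X_1$ noncollinear if any shell is.

*Suppose $k=3$ and $\operatorname{def}(X)=0$.* Then no two points are parallel. Start from $X_1$, and let $K$ be generated by the coordinates of $X_1\cup X_2$. The shell $X_3$ is generic over $K$.

Align $Y$ so that $g_3=I$. Now $g_2$ preserves $X_1$, so it has entries in $K$. For $z\in X_3$ and $p\in X_2$, the deck supplies $\tilde z\in X_3$ and $\tilde p\in X_2$ with

$$z\cdot p=(g_2\tilde z)\cdot\tilde p .$$

Genericity forces $\tilde z=z$ and $\tilde p=g_2p$. Hence $g_2X_2=X_2$, so $g_2X=Y$. This contradiction gives $\operatorname{def}(X)\ge1$ when $k=3$.

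*Suppose $k\ge4$ and $X_1$ is noncollinear.* For each $l\ne1$, choose distinct $i,j\notin\{1,l\}$. The map $g_j^{-1}g_i$ preserves both $X_1$ and $X_l$. Thus $X_l$ is nongeneric over the field of $X_1$, and $\operatorname{def}(X)\ge k-1$.

*Suppose $k\ge4$ and every shell is collinear.* Then $X_1$ is an antipodal pair. Choose $X_2$ off its line, so that $\operatorname{def}(X_1\cup X_2)\ge2$. This settles $k=4$. For $k\ge5$ and $l>2$, choose distinct $i,j\notin\{1,2,l\}$. As before, $X_l$ is nongeneric over the field of $X_1\cup X_2$. Hence $\operatorname{def}(X)\ge k$. □

## S2 Reduction to a core

### S2.1 Proof of Lemma 2

Choose at most two colors on which $X$ is noncollinear. If $X$ and $Y$ are noncongruent on these colors, we are done. Otherwise align them there, and let $G\subset O(3)$ be the finite group preserving the aligned shells.

Each set $S_i=\{g\in G:gX_i=Y_i\}$ is empty or a left coset of a subgroup, and $\bigcap_iS_i=\varnothing$. By the classification of finite rotation groups, $G$ has a cyclic subgroup $G_0$ of index at most 24.

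On a left coset of $G_0$, each $S_i$ cuts out either a residue class or the empty set. Pairwise intersecting residue classes have a common element, by the Chinese remainder theorem. Thus at most two colors exclude each coset of $G_0$. At most $2+2\cdot24=50$ colors exclude every congruence. □

### S2.2 Two superposed copies

**Lemma S2.** *Let $X_0,Y_0$ have equal two-decks, with $X_0$ meeting at least three lines. Let $A_1,A_2$ be congruent copies of $X_0$, and $B_1,B_2$ congruent copies of $Y_0$. Suppose every nonparallel pair of colored points lies in as many $A_i$ as $B_i$. Then $X_0$ and $Y_0$ are congruent.*

*Proof.* Every point of a copy belongs to a nonparallel pair in that copy. Hence $A_1\cup A_2=B_1\cup B_2$. Call this set $U$.

Suppose $p\in A_1\cap A_2$ but, say, $p\in B_1\setminus B_2$. Pairing with $p$ shows that each point of $U$ off the line of $p$ lies in $B_1$ and in exactly one $A_i$. Take any such points $q_1\in A_1$ and $q_2\in A_2$; both kinds exist. They lie together in $B_1$ and in no $A_i$, so they are parallel. Thus $U$ lies on two lines, a contradiction. By symmetry,

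$$A_1\cap A_2=B_1\cap B_2 .$$

The remaining points of $U$ are divided into two classes by the $A_i$, and also by the $B_i$. The two divisions agree on whether a nonparallel pair belongs to one class. If these points meet at least two lines, their nonparallel pairs form a connected graph. The divisions then coincide, as required.

Otherwise the functions

$$u=1_{A_1}-1_{A_2},\qquad u'=1_{B_1}-1_{B_2}$$

are supported on one pair of positions $\pm p$. They are odd in each color, because all copies have the same shell sizes.

The sums $1_{A_1}+1_{A_2}$ and $1_{B_1}+1_{B_2}$ agree. Equality of two-decks therefore gives equal $O(3)$-averages of $u\otimes u$ and $u'\otimes u'$. At inner product one and colors $i,j$, this says

$$u_i(p)u_j(p)=u'_i(p)u'_j(p).$$

Hence $u=\pm u'$, and again $\{A_1,A_2\}=\{B_1,B_2\}$. □

### S2.3 Proof of Proposition 2

Take $K$ as in S1.1, and partition $Z$ by the orbits of $\Gamma=O(3,K)$. Consider a class of size $n$ containing $z$. It contributes at most $r=\operatorname{trdeg}(z/K)\le2$ to (S1). It suffices to prove $r\le n-1$.

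Suppose $r\ge n$. A nontrivial rotation in $\Gamma$ has an axis algebraic over $K$, so it cannot fix $z$. The stabilizer of $z$ in $\Gamma$ consequently has order at most two. It is trivial if $r=2$. Therefore

$$F=\{g\in\Gamma:gz\in Z\},\qquad F'=\{g\in\Gamma:gz\in Z'\}$$

are finite, and $1\le|F|\le2$.

Let $p,q\in K^3$ be nonparallel points carrying colors of $X_0$. The three-deck determines the number of orthogonal maps taking $(p,q,z)$ into $X_0\cup Z$ with the correct colors. Every such map lies in $\Gamma$. The same holds for $Y_0\cup Z'$, so

$$\#\{g\in F:p,q\in g^{-1}X_0\}=\#\{g\in F':p,q\in g^{-1}Y_0\}.$$

Summing over $p,q$ gives $|F|=|F'|$, because $X_0$ and $Y_0$ have the same positive number of nonparallel pairs. Now apply Lemma S2, listing the single copy twice if $|F|=1$. It makes $X_0$ and $Y_0$ congruent, a contradiction. □

## S3 The angular bound

We prove Proposition 3. All implicit constants in this section are absolute.

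### S3.1 Normalization

Call a pair of nonparallel points of $X$ *unique* if no other unordered pair has the same inner product. If there is no unique pair, put $\Theta=\{I\}$ and $K=\mathbb Q$.

Otherwise fix a unique pair $\{a,b\}$, and align the corresponding pair of $Y$ with it. Let $\Theta\subset O(3)$ be the group of order four preserving the set of vectors $\{a,b\}$. The $\Theta$-orbit of a unit vector $x$ is specified by the unordered pair $\{a\cdot x,b\cdot x\}$. The triples containing $a,b$ therefore show:

$$\text{each }\Theta\text{-orbit contains equally many points of }X\text{ and }Y\text{ in each color.}\tag{S2}$$

For each $g\in\Theta$, choose a colored point $q_g\in X\setminus gY$. Let $K$ be generated by the coordinates of $a$, $b$, and the four points $q_g$.

In both cases $\Theta\subset O(3,K)$, and

$$t(X)\le12+\operatorname{trdeg}(X/K).$$

For a vector $y\in\Theta X$, let $[y]$ be a chosen point of $X$ in its orbit. Each point equals $[y]$ for at most four vectors $y$.

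### S3.2 Costs

Give the points of $X$ independent uniform times in $[0,1]$. Define

$$\operatorname{cost}(x)=\mathbb E\,\operatorname{trdeg}\big(x/K(\text{earlier points})\big)\in[0,2].$$

By the tower law, the costs sum to $\operatorname{trdeg}(X/K)$. Call $\operatorname{cost}(x)-1$ the *excess* of $x$, and call $x$ *heavy* if its excess is positive. Let $h$ be the number of heavy points. We must bound their total excess, and may assume that $h$ exceeds any fixed constant.

A set $T\subset X\setminus\{x\}$ *constrains* $x$ if $\operatorname{trdeg}(x/K(T))\le1$. It *determines* $x$ if this degree is zero. In particular, $x$ is determined once its inner products with two known nonparallel vectors are known.

A heavy point is not constrained by the empty set. Nor is it determined by one other point, since that point comes earlier with probability $1/2$. Hence a heavy $x$ has trivial stabilizer in $\Theta$, is parallel to no other point of $X$, and is the only point of $X$ in $\Theta x$.

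**Lemma S3.** *There is an absolute constant $M$ such that each heavy $x$ has the following properties.*

1. *Some set $H(x)\subset X\setminus\{x\}$ of size at most $M$ meets every set of at most six points that determines $x$.*
2. *At most $M+2$ other heavy points $w$ share a value of $x\cdot w$.*
3. *If there are $m$ other points, any two of which constrain $x$, its excess is at most $2/(m+1)$.*
4. *Let $T_1,\dots,T_m\subset X\setminus\{x,z\}$ be disjoint sets of size at most two. If $z$ together with any two of them determines $x$, its excess is at most $2/(m+1)$.*

*Proof.* For (1), a family of $m$ disjoint determining sets of size at most six gives

$$\operatorname{cost}(x)\le2\int_0^1(1-s^6)^m\,ds .$$

This tends to zero, so $m$ is bounded. Let $H(x)$ be the union of a maximal such family.

For (2), three distinct unit vectors with the same inner product with $x$ determine $x$, because their differences span $x^\perp$. Among $M+3$ such points, three would avoid $H(x)$.

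For (3), fewer than two of the $m$ points precede $x$ with probability at most $2/(m+1)$.

For (4), condition on the time $s$ of $x$. Fewer than two complete sets $T_j$ precede it with probability at most

$$\pi(s)=(1-s^2)^m+ms^2(1-s^2)^{m-1}.$$

Independently, $z$ precedes it with probability $s$. Thus

$$\operatorname{cost}(x)\le2-2\int_0^1s(1-\pi(s))\,ds=1+\frac2{m+1}.\qquad\square$$

### S3.3 Identities forced by a collision

If there is a unique pair, (S2) gives $g\in\Theta$ such that $gY$ contains at least $h/4$ heavy points of $X$. Replace $Y$ by $gY$, and put $q=q_g$. Thus $q\in X\setminus Y$ has coordinates in $K$.

**Lemma S4.** *For every heavy $x$, at least $h/4-1$ heavy points $w\ne x$ satisfy an identity of one of the following types, with $y,y'\in\Theta X\setminus\Theta x$:*

- **(a)** $x\cdot w=y\cdot y'$;
- **(b)** $x\cdot w=x\cdot y$, where $y\in\Theta w$ and $y\ne w$;
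- **(c)** $x\cdot w=x\cdot y$, where $y\notin\Theta w$;
- **(d)** $x\cdot(q-y)=w\cdot(q-y)=0$, where $y\ne q$;
- **(e)** $x\cdot q=w\cdot y$ and $w\cdot q=x\cdot y$, where $y\ne q$.

*Types (d) and (e) are needed only when there is a unique pair.*

*Proof.* Use pairs of points from $X$ if there is no unique pair, and from $Y$ otherwise. Suppose such a pair has inner product $x\cdot w$ and is not a $\Theta$-image of $\{x,w\}$. At most one of its points lies in $\Theta x$. If neither does, we have (a). If one does, move it to $x$ by an element of $\Theta$ to obtain (b) or (c). This proves the lemma when there is no unique pair.

Otherwise let $w\ne x$ range over the heavy points in $X\cap Y$. The triple $(x,w,q)$ has a congruent colored triple $(y_1,y_2,y)$ in $Y$. By the preceding paragraph, we may assume that $\{y_1,y_2\}=g\{x,w\}$ for some $g\in\Theta$.

By (S2), $w$ is the only point of $Y$ in its free orbit, so $g=I$. The two orderings of $\{x,w\}$ give the equations in (d) and (e).

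The point $y$ has the color of $q$, while $q\notin Y$. Hence $y\ne q$ as vectors. If $y$ belonged to $\Theta x$, it would equal $x$, giving $x\cdot q=1$ or $w\cdot q=1$. A heavy point would then have coordinates in $K$, which is impossible. □

### S3.4 Summing the excesses

Assign each heavy $x$ a type that holds for at least $h/25$ points $w$, and fix one identity for each such $w$. We show that every point of type (a), (b), (d), or (e) has excess $O(1/h)$. Points of type (c) are treated together.

**Type (a).** Put $T_w=\{w,[y],[y']\}$. Any two of these sets determine $x$, so all but at most one meet $H(x)$. Discard those with $w\in H(x)$. One point $z\in H(x)$ then occurs, say as $[y]$, for $\Omega(h)$ choices of $w$.

The sets $T_w\setminus\{z\}$ have size at most two. Each point belongs to only $O(1)$ of them: fixing $[y']$ leaves at most four values for $x\cdot w$, and Lemma S3(2) applies. We can therefore select $\Omega(h)$ disjoint ones. Lemma S3(4) gives excess $O(1/h)$.

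**Type (b).** Each $w$ alone constrains $x$ to the plane $(w-y)^\perp$. Apply Lemma S3(3).

**Type (d).** Different vectors $y$ give different planes $(q-y)^\perp$, since no three points of the sphere lie on an affine line. Two such planes determine $x$. Hence at most one of these vectors has $[y]\notin H(x)$, and at most $4M+1$ occur.

One of the planes consequently contains $\Omega(h)$ of the points $w$. Any two of these span it and constrain $x$. Apply Lemma S3(3).

**Type (e).** If $y\ne-q$, the set $\{w,[y]\}$ determines $x$ and so meets $H(x)$. For fixed $x$ and $y$, the equations allow at most two points $w$. There are thus at most $9M$ choices of $w$ with $y\ne-q$.

Each remaining $w$ constrains $x$ through $x\cdot q=-w\cdot q$. Apply Lemma S3(3).

**Type (c).** First fix a heavy $w$, and read each identity $w\cdot x=y\cdot x$ as information about $w$. Two such identities, with different $x$, determine $w$ from at most four other points. Hence $[y]\in H(w)$ for all but at most $M+1$ exceptional choices of $x$.

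There are at most $(M+1)h$ exceptional pairs $(x,w)$. After discarding $O(1)$ points $x$, each of excess at most one, every remaining $x$ of type (c) has at least $h/50$ identities with $[y]\in H(w)$.

List the planes $(w-y)^\perp$ for all heavy $w$ and all $y\in\Theta H(w)$. This list has at most $4Mh$ entries. Call a plane *popular* if it occurs at least $h/(100(M+2))$ times. There are $O(1)$ popular planes.

Every remaining $x$ lies on a popular plane. Suppose otherwise. We greedily choose $M+2$ of its identities with distinct planes and disjoint sets $\{w,[y]\}$. Each choice excludes fewer than $h/(100(M+2))$ identities through its plane. It excludes only $O(1)$ through overlap, by Lemma S3(2). Since $h$ is large and there are $h/50$ identities, the selection succeeds. Two of the chosen sets avoid $H(x)$ and together determine $x$, a contradiction.

Finally, if a plane through the origin contains $m$ heavy points, Lemma S3(3) bounds each of their excesses by $2/m$. Each popular plane therefore contributes at most two.

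The total excess is $O(1)$. Hence $\operatorname{trdeg}(X/K)\le N+O(1)$, which proves Proposition 3. □

## S4 Finite tolerance

We prove Proposition 4. Put $\beta=\sqrt{3N\varepsilon}$. Necessarily $\kappa\ge3/(4\pi)$, so the claimed bound exceeds one if $\beta\ge\delta$ and $\Lambda_1$ is large. Assume $\beta<\delta$, and let $Y$ be a partner of $X$.

**Radial clusters.** Sort the squared radii of $X$, and cut the list at gaps greater than $2\varepsilon$. Each squared radius of $Y$ is within $\varepsilon$ of exactly one resulting cluster. Counting first diagonal entries in the decks shows that corresponding clusters have equal sizes.

Call the points in singleton clusters *anchors*, and let there be $n$ of them. Their Gram matrices $G,G'$ in the two clouds differ entrywise by at most $\varepsilon$. For their coordinate matrices $A,A'$, the Procrustes formula and the inequality of Powers & Størmer (1970) give

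$$\min_{g\in O(3)}\|A-gA'\|_F^2\le\|\sqrt G-\sqrt{G'}\|_F^2\le\|G-G'\|_{\mathrm{tr}}\le\sqrt6\,n\varepsilon\le\beta^2 .$$

Here we used $\operatorname{rank}(G-G')\le6$. Align $Y$ by the minimizing map.

Some $q\in X$ is at distance at least $\delta$ from all of $Y$. Otherwise the separation of $X$ would give a pointwise matching within $\delta$. Since $\beta<\delta$, the cluster of $q$ has size $m\ge2$.

**Anchors lie in few slabs.** If $n\ge2$, fix an anchor $a$. For each other anchor $b$, the match of $(a,b,q)$ supplies a point $q'$ in the cluster of $Y$ corresponding to that of $q$. The unit vector $u=(q-q')/|q-q'|$ satisfies

$$|a\cdot u|,\ |b\cdot u|\le\tau,\qquad\tau=3\beta/\delta .$$

Group the anchors $b$ by $q'$, giving at most $m$ groups. Let $P$ be projection onto $a^\perp$. In each group, choose a leader $b_*$ maximizing $|Pb_*|$.

If $\tau\le\eta/2$, then $|Pu|\ge1/2$ and $|Pb\cdot Pu|\le2\tau/\eta$. The projections of one group thus lie within $4\tau/\eta$ of a line. It follows that

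$$|\det(Pb,Pb_*)|\le(8\tau/\eta)\,|Pb_*| .$$

Every nonleader is therefore within $8\tau/\eta$ of $\operatorname{span}(a,b_*)$. This conclusion is trivial if $\tau>\eta/2$ or $Pb_*=0$.

**Volume.** For every value of $n$, at least $n-1-m$ anchors have been confined to slabs. Given $a$ and the leaders, each slab has volume $O(\sqrt{N\varepsilon}/(\eta\delta))$ in the unit ball.

Each point other than the first of its radial cluster is confined to volume $O(\varepsilon)$, given its predecessor. There are at least $m-1+(N-n-m)/2$ such points. The total power of $\varepsilon$ is therefore at least

$$m-1+\frac{N-n-m}2+\frac{n-1-m}2=\frac{N-3}2 .$$

These dependencies are acyclic, so the volume bounds multiply by Fubini's theorem. There are at most $N(2N+1)^N$ ways to choose $a$ and assign each point a predecessor, a leader, or neither. Summing over these choices and multiplying by $\kappa^N$ proves the proposition. □
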